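# Optimal Stopping on a Bank of CUSUM Statistics with Application to Unknown Post-Change Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Several CUSUM statistics run in parallel, a *bank of charts*, form a feature vector on which a change detection policy can be learned. This paper asks how much information that vector retains. The setting is Bayesian quickest change detection with a large penalty $\kappa$ on early alarms. The findings are the following:

- The best cost is $[1+o(1)]\log(\kappa)/V$, where $V$ is the length of the shortest path in the orthant that starts at the post-change drift and touches every face. One family of stopping regions attains this cost for all post-change distributions. If the charts have positive post-change drift and spread-out increments, then no feedback policy does better.

- A bank beats its best chart whenever some linear combination of the increments does. It can fall short of the best combination by an arbitrarily large factor, and one additional chart removes this loss.

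- A fixed finite bank can be first-order optimal over a continuum of post-change distributions. For a compact $k$-parameter exponential family satisfying mild conditions, the smallest bank for which $V$ is optimal at every parameter has $k+1$ charts if the family is one-sided, and $k+2$ otherwise.

## 1 Introduction

This paper concerns quickest change detection (QCD) when the decision maker sees the data only through a few CUSUM statistics.

Given a random change time $\tau_a\ge0$, the observations $\{Y_n\}$ are independent, with law $\pi^0$ for $n<\tau_a$ and law $\pi^1$ from then on. A stopping time $\tau_s$ is charged for its mean delay and mean eagerness:
$$J=\mathsf{MDD}+\kappa\,\mathsf{MDE},\qquad \mathsf{MDD}=\mathsf E[(\tau_s-\tau_a)_+],\quad \mathsf{MDE}=\mathsf E[(\tau_a-\tau_s)_+].\tag{1}$$
We say that a family of rules has *exponent* $I$ if $J=[1+o(1)]\log(\kappa)/I$ as $\kappa\to\infty$.

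Let $\varrho$ be the exponential decay rate of the tail of $\tau_a$, and let $D=D(\pi^1\|\pi^0)$ denote relative entropy. Rules with false alarm probability at most $\alpha$ have $\mathsf{MDD}\ge[1-o(1)]|\log\alpha|/(D+\varrho)$ as $\alpha\to0$ [18]. The false alarm probability is at most $\mathsf{MDE}$, so no exponent exceeds $D+\varrho$.

A real-valued function $G$ defines a CUSUM statistic, or *chart*, by $\mathcal X_0(G)=0$ and $\mathcal X_{n+1}(G)=[\mathcal X_n(G)+G(Y_{n+1})]_+$. Equivalently,
$$\mathcal X_n(G)=\max_{0\le l\le n}\ \sum_{j=n-l+1}^nG(Y_j).\tag{2}$$
A *bank* is a vector of functions $F=(F^1,\dots,F^d)$. Its state is $\mathcal X_n=(\mathcal X_n(F^1),\dots,\mathcal X_n(F^d))$.

Cooper and Meyn [1] use this vector as a surrogate information state for Q-learning. In one of their experiments, the region learned on two mismatched charts outperforms each chart alone. Their asymptotic theory covers only $d=1$, which raises the question answered here:

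*What is the best exponent for a policy that sees only the current state of a given bank?*

There are two natural guesses. One is the exponent of the best chart, which is what the usual rule "stop when some chart crosses its threshold" delivers. The other is the exponent of the best linear combination of $F^1,\dots,F^d$, which would be available if there were no reflection at zero. Both are wrong in general.

**Contributions**

- Prop. 2.1 identifies the exponent for any number of charts, with arbitrary mismatch and dependence among them. The optimal regions do not depend on $\pi^1$. Under a spread-out condition the converse covers all randomized feedback policies, and hence Q-learning with any basis.

- Prop. 3.1 locates the exponent between the two guesses and computes it for pairs. Lemma 3.2 shows that *subtracting* charts recovers the information lost to reflection.

- Prop. 3.3 gives the exact number of charts needed for an exponential family. For example, a Gaussian mean shift in $\mathbb R^k$ with unknown direction, and unknown size in a compact range, needs $k+2$. In the scalar Gaussian model, two standard charts tuned to shifts within a factor of two are first-order optimal for every shift to which both respond.

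**Literature**

The closest work is [1] and its companion [2]. The latter obtains the exponent of one mismatched chart, and optimizes it over a linear class by convex programming. That optimum is the second guess above.

The use of parallel charts for an unknown parameter goes back to Lorden [11]; see [8, 9, 14] for later designs. These rules stop at the first threshold crossing. For charts tuned to laws $\pi_1,\dots,\pi_d$, the exponent obtained in [8, Thm. III.3] is $D+\varrho-\min_iD(\pi^1\|\pi_i)$. A fixed bank used in this way is optimal only at its $d$ design points. Sums of charts are known to be first-order optimal for independent streams with known post-change laws [7, 13].

Optimal rules for an unknown parameter are available when other statistics are allowed. Examples are the generalized likelihood ratio (GLR) rule [11] and recursions with parameter estimates [12]. The convexity of (2) in $G$ underlies fast computation of the GLR statistic [15], and it is also the basis of Lemma 3.2.

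Variational problems for reflected processes in an orthant, and their analysis by time reversal, are established in queueing theory [3, 6]; see [5] for componentwise maxima. The function $N$ below is a version of the second rate function of [4]. These ideas are borrowed here. The new elements are the optimality theory for feedback policies and its consequences for the design of banks.

**Organization**

Section 2 defines the exponent of a bank and states the main result. Design is the subject of Section 3, and Section 4 contains examples. Section 5 lists open directions. The probabilistic estimates are proved in the Appendix.

## 2 Feedback policies on a bank of charts

Superscripts denote coordinates, $|\cdot|$ is the maximum norm, and $B(x,r)$ is the closed ball in this norm. Maxima, positive parts and inequalities of vectors are componentwise. Under $\mathsf P_0$ all observations have law $\pi^0$. The following assumptions are in force throughout.

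**(A1)** $\pi^0(F)<0$, and $\Lambda_j(\upsilon)=\log\pi^j(e^{\upsilon\cdot F})$ is finite near the origin for $j=0,1$.

**(A2)** $n^{-1}\log\mathsf P\{\tau_a>n\}\to-\varrho$, with $0<\varrho<\infty$.

**(A3)** $D<\infty$, and $m_1=\pi^1(F)$ has at least one positive entry.

We write $L=\log(d\pi^1/d\pi^0)$. The post-change drift of the bank is $m=[m_1]_+$. Two further conditions are used only where stated.

**(A2′)** $\sup_ne^{\varrho n}\,\mathsf P\{\tau_a>n\}<\infty$.

**(S)** $m_1>0$, and the law of $F$ under $\pi^1$ is *spread out*: some convolution power has a nonzero component that is absolutely continuous on $\mathbb R^d$.

**Policies** A *feedback policy* is a Borel function $\phi\colon\mathbb R^d_+\to[0,1]$. At each time $n$, independent randomization gives $U_n=1$ with probability $\phi(\mathcal X_n)$, and $\tau_s$ is the first such time. A *fusion rule* is the special case
$$\tau_s=\min\{n\ge0: g(\mathcal X_n)\ge H\},\tag{3}$$
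with $g$ Lipschitz and positively homogeneous. Weighted maxima and weighted sums are examples.

**Tours** Define
$$K=\{\upsilon\in\mathbb R^d:\Lambda_0(\upsilon)\le\varrho\},\qquad N(z)=\sup_{\upsilon\in K}\upsilon\cdot z .$$
The set $K$ is closed and convex, and contains a neighborhood of the origin. Hence $c|z|\le N(z)\le\infty$ for some $c>0$. If $\Lambda_0(\upsilon)=\varrho$ and $\upsilon\cdot m_1>0$, the single chart $\upsilon\cdot F$ has exponent $\upsilon\cdot m_1$ [2]. So $N(m_1)$ is the exponent of the best linear combination.

Let $\sigma$ be a permutation of $\{1,\dots,d\}$. A *$\sigma$-tour* from $x\in\mathbb R^d_+$ is a sequence $y_0=x,y_1,\dots,y_d$ in $\mathbb R^d_+$ with $y_j^{\sigma(j)}=0$ for $1\le j\le d$. Its *legs* are $z_j=y_{j-1}-y_j$. Put
$$V_\sigma(x)=\min_{\sigma\text{-tours}}\ \sum_{j=1}^dN(z_j),\qquad V(x)=\min_\sigma V_\sigma(x).\tag{4}$$
The minimum is attained because $N$ is lower semicontinuous and coercive. Each $V_\sigma$ is convex and positively homogeneous. The tour $y_1=\dots=y_d=0$ shows that $V_\sigma\le N$.

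A tour is a history of the bank read backwards, to the last visit of each chart to zero. A false alarm may reach the state $x$ with the charts leaving zero at different times, and the current state does not reveal this.

**Proposition 2.1 (Exponent of a bank).** *We have $0<V(m)\le N(m_1)\le D+\varrho$, and the following hold as $\kappa\to\infty$.*

(a) *There are Borel sets $A_\kappa$, determined by $F$, $\pi^0$ and the law of $\tau_a$, such that stopping on entry to $A_\kappa$ gives*
$$J\le[1+o(1)]\,\frac{\log\kappa}{V(m)}$$
*for every $\pi^1$ satisfying (A1) and (A3).*

(b) *Consider fusion rules normalized so that $g(m)=1$. Both $g$ and $H$ may depend on $\kappa$, provided the Lipschitz constants remain bounded. Then*
$$J\ge[1-o(1)]\,\frac{\log\kappa}{V(m)}.\tag{5}$$
*No larger constant can replace $1/V(m)$ in this bound.*

(c) *If (S) holds, then (5) holds for every family of feedback policies $\{\phi_\kappa\}$.*

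Part (c) is false if (S) is simply dropped; see Section 4.3. The proof of the proposition is in Section A.2. Its key step is a dual description of $V$.

A *$\sigma$-chain* is a sequence $\upsilon_1,\dots,\upsilon_d\in K$ such that, with $\upsilon_{d+1}=0$,
$$\upsilon_j^i\le\upsilon_{j+1}^i\qquad\text{for }1\le j\le d\text{ and }i\ne\sigma(j).$$

**Lemma 2.2.** (a) *$V_\sigma(x)$ is the supremum of $\upsilon_1\cdot x$ over $\sigma$-chains.*

(b) *Choose a $\sigma$-chain $(\upsilon_j^\sigma)$ for each $\sigma$, and $0<\lambda<1$. With $g(x)=\lambda\min_\sigma\upsilon_1^\sigma\cdot x$, the rule (3) satisfies $\mathsf{MDE}\le C_\lambda e^{-H}$ for all $H$, where $C_\lambda<\infty$.*

**Proof** Summation by parts gives
$$\sum_{j=1}^d\upsilon_j\cdot(y_{j-1}-y_j)=\upsilon_1\cdot x+\sum_{j=1}^d(\upsilon_{j+1}-\upsilon_j)\cdot y_j.\tag{6}$$
For $\upsilon_1,\dots,\upsilon_d\in K$, the infimum of (6) over $\sigma$-tours is $\upsilon_1\cdot x$ if $(\upsilon_j)$ is a $\sigma$-chain, and $-\infty$ otherwise.

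Let $N_R$ be the support function of $K_R=K\cap B(0,R)$. The minimax theorem holds for a biaffine function on two closed convex sets, one of them bounded [17, Cor. 37.3.2]. So the minimum of $\sum_jN_R(z_j)$ over tours equals the maximum of $\upsilon_1\cdot x$ over chains in $K_R$. These objectives are continuous, have compact sublevel sets, and increase to the objective in (4) as $R\uparrow\infty$. Their minima therefore converge to $V_\sigma(x)$, which proves (a).

For (b), fix $n$ and let $W_l=\sum_{j=n-l+1}^nF(Y_j)$. By (2) we have $\mathcal X_n=\max_{0\le l\le n}W_l$. Choose a maximizing index for each coordinate, and order them as $0=l_0\le l_1\le\dots\le l_d\le n$, with $l_j$ belonging to coordinate $\sigma(j)$. Then $y_j=\mathcal X_n-W_{l_j}$ is a $\sigma$-tour, and (6) gives
$$g(\mathcal X_n)\le\lambda\sum_{j=1}^d\upsilon_j^\sigma\cdot(W_{l_j}-W_{l_{j-1}}).$$
For deterministic $\sigma$ and $(l_j)$ the terms on the right are independent under $\mathsf P_0$. Also, $\Lambda_0(\lambda\upsilon)\le\lambda\varrho$ for $\upsilon\in K$. Summing over all such choices gives
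$$\mathsf E_0[e^{g(\mathcal X_n)}]\le d!\,(n+1)^de^{\lambda\varrho n}.$$
Finally, $\mathsf{MDE}\le\sum_n\mathsf P_0\{g(\mathcal X_n)\ge H\}\,\mathsf E[(\tau_a-n)_+]$, and the last factor is $e^{-\varrho n+o(n)}$ by (A2). Markov's inequality completes the proof. ∎

We also need a description of $N$ in terms of entropy.

**Lemma 2.3.** (a) *$N$ is the lower semicontinuous hull of*
$$N^\circ(z)=\inf\{t\,[D(\nu\|\pi^0)+\varrho]:\ t\ge0,\ D(\nu\|\pi^0)<\infty,\ t\,\nu(F)=z\}.$$

(b) *Let $u$ be measurable with $\sup|u|<1$, and put $z=m_1+\pi^1(uF)$. Then*
$$V(z_+)\le N(z)\le D+\varrho+\pi^1\big(u\,(L+\varrho)\big)+\pi^1(u^2).\tag{7}$$

**Proof** The function $N^\circ$ is convex and positively homogeneous. Its hull is therefore the support function of $\{\upsilon:\upsilon\cdot z\le N^\circ(z)\text{ for all }z\}$ [17, Cor. 13.2.1]. This set is $K$, by the Gibbs formula $\Lambda_0(\upsilon)=\sup_\nu[\upsilon\cdot\nu(F)-D(\nu\|\pi^0)]$.

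The point $z_+$ already lies on each face $i$ with $z^i\le0$. The single leg $z$ takes it to $z_+-z\ge0$, which lies on all the other faces. This gives the first inequality in (7). For the second, apply (a) with $t=\pi^1(1+u)$ and $\nu=(1+u)\pi^1/t$, using $(1+u)\log(1+u)\le u+u^2$ and $t\log t\ge t-1$. ∎

## 3 Design of the bank

### 3.1 Gains and losses

Assume in this subsection that $m_1>0$. Assume also that for each $i$ there is $\upsilon_+^i>0$ with $\Lambda_0(\upsilon^i_+e_i)=\varrho$, and that $\Lambda_0$ is finite near this point; here $e_i$ is the $i$th unit vector. Chart $i$ alone has exponent $\upsilon_+^im^i$. The vector $\check m_{(i)}=\nabla\Lambda_0(\upsilon_+^ie_i)$ is the mean of $F$ under the twisted law that governs false alarms of chart $i$. Its $i$th entry is positive by convexity.

**Proposition 3.1 (Comparison with single charts).**

(a) *$\max_i\upsilon_+^im^i\le V(m)\le N(m)$. The first inequality is strict whenever $\max_i\upsilon^i_+m^i<N(m)$.*

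(b) *If $d=2$ then $V=\min(V_1,V_2)$, where*
$$V_i(x)=\begin{cases}N(x)&\text{if }\check m_{(i)}\ge0,\\ \sup\{\upsilon\cdot x:\upsilon\in K,\ \upsilon^i\le\upsilon_+^i\}&\text{otherwise.}\end{cases}$$

Thus a pair loses nothing to reflection if neither chart drifts downward during a false alarm of the other.

**Proof** (a) Put $\upsilon=\upsilon^i_+e_i$. Take a shortest tour from $m$, and let $l$ satisfy $\sigma(l)=i$. Then
$$V(m)\ge\sum_{j\le l}N(z_j)\ge\sum_{j\le l}\upsilon\cdot z_j=\upsilon\cdot m.$$
If equality holds, the legs after the $l$th vanish and the others are outward normals to $K$ at $\upsilon$. Hence $y_j=m-t_j\check m_{(i)}$ with $0\le t_1\le\dots\le t_d$. Coordinate $\sigma(j)$ of $m-t\check m_{(i)}$ is positive at $t=0$, zero at $t_j$, and nonnegative at $t_d$. This forces $t_j=t_d$ for each $j$. So $m=t_d\check m_{(i)}$, and $N(m)=\upsilon\cdot m$.

(b) Take $\sigma(1)=j$ and $\sigma(2)=i$. A vector $\upsilon\in K$ starts a $\sigma$-chain if and only if some $u\in K$ has $u^i\ge\upsilon^i$ and $u^j\le0$. If $\upsilon^i\le\upsilon_+^i$ we may take $u=\upsilon_+^ie_i$.

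Suppose instead that $\upsilon^i>\upsilon^i_+$. Convexity gives $\check m_{(i)}\cdot(u-\upsilon_+^ie_i)\le0$ on $K$, so each $u\in K$ with $u^i\ge\upsilon^i$ has $\check m_{(i)}^ju^j<0$. If $\check m^j_{(i)}<0$ there is no chain. Otherwise $u=\upsilon$ gives one. Now apply Lemma 2.2(a). ∎

The *max-CUSUM* rule, which stops when $\mathcal X_n^i\ge H_i$ for some $i$, never improves on the exponent $\max_i\upsilon_+^im^i$. Indeed, Lemma A.2 applied to chart $i$ alone shows that logarithmic cost requires $H_i\ge[1-o(1)]\log(\kappa)/\upsilon^i_+$ for every $i$. The claim then follows from the law of large numbers.

### 3.2 Subtracting charts

A linear combination of charts with only one positive coefficient can stand in for a chart that is not in the bank.

**Lemma 3.2.** *Suppose that $\upsilon\in K$ has at most one positive entry.*

(a) *$\upsilon\cdot\mathcal X_n\le\mathcal X_n(\upsilon\cdot F)$ on every sample path, and $\upsilon\cdot x\le V(x)$ on $\mathbb R^d_+$.*

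(b) *Suppose in addition that (A2′) holds, $m_1>0$ and $\upsilon\cdot m>0$. For $H>0$, the rule (3) with $g(x)=\upsilon\cdot x$ satisfies*
$$\mathsf{MDE}\le Ce^{-H},\qquad \mathsf{MDD}\le\frac H{\upsilon\cdot m}+C'.$$
*The constant $C$ depends only on the law of $\tau_a$. The constant $C'$ is uniform over compact subsets of $\{\upsilon:\upsilon\cdot m>0\}$.*

**Proof** Part (a) is trivial if no entry is positive. Otherwise let $\upsilon^i>0$, and write $\upsilon^iF^i=\upsilon\cdot F+\sum_{j\ne i}|\upsilon^j|F^j$. The first inequality follows because (2) is subadditive and positively homogeneous in $G$. For the second, given $\sigma$, set $\upsilon_j=\upsilon$ for $j\le\sigma^{-1}(i)$ and $\upsilon_j=0$ thereafter. This is a $\sigma$-chain. Part (b) is proved in Section A.3. ∎

**One extra chart** Suppose $m_1>0$, and append the chart $F^0=F^1+\dots+F^d$. Any combination can be written
$$\upsilon\cdot F=aF^0-\sum_i(a-\upsilon^i)F^i,\qquad a=\max\{0,\upsilon^1,\dots,\upsilon^d\},$$
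and this has at most one positive coefficient. The span is unchanged, so the enlarged bank has exponent exactly $N(m)$.

**The case $d=1$** Under (A2′), the lemma gives $J\le\log(\kappa)/(\upsilon_+m)+O(1)$ for one chart. This is smaller than the refined approximations in [1, 2], where a factor $\sqrt H$ in $\mathsf{MDE}$ leads to a $\log\log\kappa$ term. Only their leading terms are used for comparison here.

### 3.3 The number of charts

Let $T$ be an $\mathbb R^k$-valued statistic with $\pi^0(T)=0$, such that $1,T^1,\dots,T^k$ are linearly independent under $\pi^0$. Define
$$\Psi(\theta)=\log\pi^0(e^{\theta\cdot T}),\qquad d\pi_\theta=e^{\theta\cdot T-\Psi(\theta)}d\pi^0,\qquad F_\theta=\theta\cdot T-\Psi(\theta)+\varrho,$$
and $D_\theta=D(\pi_\theta\|\pi^0)$. The function $F_\theta$ is the ideal increment $L+\varrho$ when $\pi^1=\pi_\theta$.

The parameter set $\Theta$ is nonempty, compact, and equal to the closure of its interior. We assume that $\Psi$ is finite near $\Theta\cup\{0\}$, and that $\Psi>\varrho$ on $\Theta$. The last condition says that each ideal chart has negative pre-change drift, as in (A1).

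The family is *one-sided* if some $a\in\mathbb R^k$ has $a\cdot\pi_\theta(T)>0$ on $\Theta$. A bank is *efficient* if, for each $\pi^1=\pi_\theta$ with $\theta\in\Theta$, it satisfies (A1), (A3) and $V(m)=D_\theta+\varrho$. By Prop. 2.1, efficiency is sufficient for first-order optimality throughout $\Theta$. It is necessary for fusion rules, and under (S) it is necessary for all feedback policies.

**Proposition 3.3 (Smallest efficient bank).**

(a) *If the family is one-sided, the smallest efficient bank has $k+1$ charts.*

(b) *Otherwise at least $k+2$ charts are needed. This number suffices unless $\pi^0$ is a mixture of $\{\pi_\theta:\theta\in\Theta\}$. In particular, it suffices if $T$ has a Lebesgue density.*

(c) *Suppose (A2′) holds. For the banks constructed in (a) and (b) there are fusion rules, not depending on $\theta$, such that for every $\theta\in\Theta$,*
$$J\le\frac{\log\kappa+\frac k2\log\log\kappa}{D_\theta+\varrho}+O(1).$$

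The correction of $\frac12\log\log\kappa$ per unknown parameter is the one familiar from mixture tests that use all of the data [16].

**Proof**

**1. A necessary condition.** We claim that
$$V(m)=D+\varrho\quad\Longrightarrow\quad L+\varrho\in\operatorname{span}\{F^i:m_1^i\ge0\}\ \text{ in }L_1(\pi^1).\tag{8}$$
If the inclusion fails, the Hahn–Banach theorem gives a bounded $u$ with $\pi^1(u(L+\varrho))<0$, and with $\pi^1(uF^i)=0$ whenever $m^i_1\ge0$. After scaling $u$ by a small positive constant, we have $z_+=m$ in (7), and the right side of (7) is less than $D+\varrho$.

**2. Lower bounds.** Let $\mathcal E=\operatorname{span}\{1,T^1,\dots,T^k\}$. The parameters for which $F_\theta$ lies in a given proper subspace of $\mathcal E$ satisfy an equation $a\cdot\theta+b(\Psi(\theta)-\varrho)=0$ with $(a,b)\neq0$. They form a nowhere dense set, since $\Psi$ is strictly convex.

A bank has finitely many subsets. So there is a dense set $\Theta'\subset\Theta$ with this property: if $\theta\in\Theta'$ and the span of some charts contains $F_\theta$, then that span contains $\mathcal E$. For an efficient bank and $\theta\in\Theta'$, (8) now shows that the span of the charts with $\pi_\theta(F^i)\ge0$ contains $\mathcal E$. Hence $d\ge k+1$.

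If $d=k+1$, every chart lies in $\mathcal E$ and has $\pi_\theta(F^i)\ge0$ on $\Theta'$. By continuity this inequality holds on $\Theta$. Write $F^1=a\cdot T-c$, where $c>0$ by (A1). Then $a\cdot\pi_\theta(T)\ge c$, so the family is one-sided.

**3. A general construction.** Suppose that $F^0$ is bounded or belongs to $\mathcal E$, and that
$$\pi^0(F^0)<0<\min_{\theta\in\Theta}\pi_\theta(F^0).\tag{9}$$
Let $p+1$ be the dimension of $\mathcal F=\operatorname{span}(\mathcal E,F^0)$. Suppose also that a linear functional $\beta$ on $\mathcal F$ has $\beta(F^0)=0$ and $\beta(F_\theta)>0$ on $\Theta$.

Choose a basis $\beta_1,\dots,\beta_p$ of the functionals that vanish at $F^0$, with each $\beta_i$ so close to $\beta$ that $\beta_i(F_\theta)>0$ on $\Theta$. Choose $G^1,\dots,G^p\in\mathcal F$ with $\beta_i(G^j)=\mathbf 1\{i=j\}$, and set
$$F^i=F^0-\varepsilon G^i,\qquad 1\le i\le p.$$
For small $\varepsilon>0$ each $F^i$ satisfies (9), so the bank $F=(F^0,\dots,F^p)$ satisfies (A1) and (A3).

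The function $F_\theta-\sum_i\beta_i(F_\theta)G^i$ is a multiple of $F^0$. Therefore $F_\theta=\upsilon_\theta\cdot F$, where $\upsilon_\theta$ is continuous in $\theta$ and $\upsilon_\theta^i=-\beta_i(F_\theta)/\varepsilon<0$ for $i\ge1$. Since $\Lambda_0(\upsilon_\theta)=\varrho$, Lemma 3.2(a) gives $V(m)\ge\pi_\theta(F_\theta)=D_\theta+\varrho$. The bank is efficient.

**4. Choice of $F^0$.** In the one-sided case take $F^0=a\cdot T-\delta$, so that $p=k$, and
$$\beta(b\cdot T+c)=-c-\delta\,\frac{a\cdot b}{a\cdot a}.$$
Then $\beta(F^0)=0$ and $\beta(F_\theta)=\Psi(\theta)-\varrho+O(\delta)$. Step 3 applies for small $\delta>0$.

In case (b), the densities of the mixtures form a compact convex subset of $L_1(\pi^0)$. If this set does not contain $1$, separation gives a bounded $F^0$ satisfying (9). We have $F^0\notin\mathcal E$ because the family is not one-sided, so $p=k+1$. Take $\beta(F^0)=0$, and $\beta=-\pi^0$ on $\mathcal E$.

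Suppose that $T$ has a density and $\pi^0=\int\pi_\theta\,w(d\theta)$. The analytic function $t\mapsto\int e^{\theta\cdot t-\Psi(\theta)}w(d\theta)$ then equals one on a set of positive Lebesgue measure, and hence everywhere. This forces $w$ to be concentrated at $0$, which is not in $\Theta$.

**5. The cost.** Let $\Theta_\kappa\subset\Theta$ be a $(\log\kappa)^{-1/2}$-net with $M_\kappa=O((\log\kappa)^{k/2})$ points. In (3) take
$$g(x)=\max_{\vartheta\in\Theta_\kappa}\upsilon_\vartheta\cdot x,\qquad H=\log(\kappa M_\kappa).$$
The $\mathsf{MDE}$ of a union of stopping regions is at most the sum of the individual values. So Lemma 3.2(b) gives $\kappa\,\mathsf{MDE}\le C$. The net point $\vartheta$ nearest to $\theta$ has
$$\upsilon_\vartheta\cdot m=D_\theta+\varrho-D(\pi_\theta\|\pi_\vartheta)=D_\theta+\varrho-O(1/\log\kappa).$$
The delay bound in Lemma 3.2(b) completes the proof. ∎

By (8), no finite bank is efficient for a family of equivalent laws whose log-likelihood ratios span an infinite-dimensional space. This applies to Laplace and Cauchy location families over any interval of shifts.

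## 4 Examples

### 4.1 QCD Model 1. Two charts for a Gaussian mean

**Statistical model** Take $\pi^0=\mathcal N(0,1)$ and $\pi^1=\mathcal N(\theta,1)$.

**CUSUM architecture** Use the ideal charts for two design points $\sqrt{2\varrho}<\theta_1<\theta_2$. These are $F^i(y)=\theta_i(y-r_i)$ with $r_i=\theta_i/2-\varrho/\theta_i$. Both have positive post-change drift when $\theta>r_2$.

*Performance evaluation.* For every $\theta>r_2$,
$$V(m)=\varrho+\tfrac12\theta^2-\tfrac12(2r_2-\theta_1-\theta)_+^2.\tag{10}$$

To see this, note that $\upsilon_+^i=1$ and that the twisted law of chart $i$ is $\mathcal N(\theta_i,1)$. Prop. 3.1(b) gives $V_2(m)=N(m)=\varrho+\theta^2/2$. It gives the same value for $V_1(m)$ if $r_2\le\theta_1$, in agreement with (10).

If $r_2>\theta_1$, write $\upsilon\cdot F(y)=a(y-r_2)+b$ and $q(a)=\varrho+ar_2-a^2/2$. Then $\upsilon\in K$ means $b\le q(a)$, and $\upsilon^1\le1$ means $b\le q(\theta_1)$. So $V_1(m)$ is the maximum of $a(\theta-r_2)+\min\{q(a),q(\theta_1)\}$. This function increases up to $a=2r_2-\theta_1$, and equals $\varrho+a\theta-a^2/2$ beyond that point. This proves (10).

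If $\theta_2\le2\theta_1$, the last term in (10) vanishes. The regions of Prop. 2.1(a) are then first-order optimal among all stopping times, for every $\theta\in(r_2,\infty)$. For instance, take $\varrho=0.02$ and $(\theta_1,\theta_2)=(0.5,1)$. At $\theta=3$ the exponent is $4.52$, while max-CUSUM on the same two charts attains $2.52$.

### 4.2 QCD Model 2. Negatively correlated sensors

**Statistical model** The observations are bivariate Gaussian, with unit variances and correlation $r\in(-1,0]$. The mean changes from $(-1,-1)$ to $(1,1)$.

**CUSUM architecture** There is one chart per sensor, $F(y)=y$. Condition (S) holds.

*Performance evaluation.* With $s=\upsilon^1+\upsilon^2=\upsilon\cdot m$ we have
$$\Lambda_0(\upsilon)=-s+\tfrac14(1+r)s^2+\tfrac14(1-r)(\upsilon^2-\upsilon^1)^2.$$
Here $\upsilon_+^i=\upsilon_+=1+\sqrt{1+2\varrho}$, and each $\check m_{(i)}$ has the negative entry $r\upsilon_+-1$. By Prop. 3.1(b), $V(m)$ is the largest root of
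$$(1+r)s^2+(1-r)(s-2\upsilon_+)_+^2=4(s+\varrho).$$
As $r\downarrow-1$ we obtain $V(m)\to3\upsilon_++2$, whereas $N(m)\ge4/(1+r)\to\infty$. Reflection can therefore cost an arbitrarily large factor, whatever feedback policy is used.

### 4.3 QCD Model 3. A finite alphabet

This example shows that a converse for all feedback policies needs a regularity condition.

**Statistical model** Both laws have full support on a finite set, and (A2′) holds.

**CUSUM architecture** Take one chart with $\pi^0(F)<0<\pi^1(F)$, whose values $F(y)$ are linearly independent over the rationals.

*Performance evaluation.* The exact value of $\mathcal X_n$ determines how often each symbol has occurred since the chart was last at zero. Hence some Borel function $\gamma$ makes $\gamma(\mathcal X_n)$ equal to the sum of $(L+\varrho)(Y_j)$ over this period.

By (2) we have $\gamma(\mathcal X_n)\le\mathcal X_n(L+\varrho)$. Moreover, $\gamma(\mathcal X_{\tau_a+n})$ differs from $\sum_{j=1}^n(L+\varrho)(Y_{\tau_a+j})$ by at most a constant times $\max(\tau_a,\zeta)$. Here $\zeta$ is the time of the final visit of the chart to zero, which has an exponential tail by Lemma A.1(a).

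The argument of Section A.3 now shows that stopping when $\gamma(\mathcal X_n)\ge\log\kappa$ has exponent $D+\varrho$. By (8), this exceeds $V(m)$ unless $F$ is proportional to $L+\varrho$.

## 5 Conclusions

The exponent of a bank is the length of a shortest tour. It can far exceed the exponent of max-CUSUM, and a small bank can be optimal for an entire exponential family. Several questions remain open:

- Prop. 3.1 offers an explanation for the two-chart experiments in [1]. A pair of mismatched charts gains at first order unless one of them is already the best in their span, while a pair containing $L+\varrho$ cannot gain. Our results are asymptotic, and the constant $C'$ in Lemma 3.2 may be large for nearly collinear charts. Design for moderate $\kappa$ needs further work.

- Without (S), the converse is proved here only for fusion rules. Section 4.3 shows that the exponent of general feedback policies can then depend on arithmetic properties of $F$.

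- The upper bounds on delay hold uniformly over the value of $\tau_a$. They need not hold for the worst pre-change state, because the rules are not monotone. The exponent of a bank under Lorden's criterion is not determined here.

## A Appendices

### A.1 Sample paths of the bank

**After the change** Put $\widetilde{\mathcal X}_n=\mathcal X_{\tau_a+n}$ and $S_n=\sum_{j=1}^nF(Y_{\tau_a+j})$. The CUSUM recursion gives
$$\widetilde{\mathcal X}_n=S_n+\xi_n,\qquad \xi_n=\max\{\widetilde{\mathcal X}_0,-S_1,\dots,-S_n\}.\tag{11}$$

**Lemma A.1.** (a) *For each $\delta>0$, the probability $\mathsf P\{|\widetilde{\mathcal X}_n-nm|>\delta n\}$ decays exponentially in $n$. In particular, $\widetilde{\mathcal X}_n/n\to m$ a.s.*

(b) *If $m_1>0$, then $\xi_n$ is eventually constant a.s., and $\sup_n|\xi_n|$ has an exponential tail.*

*The bounds also hold given $\tau_a=t$, uniformly in $t$.*

**Proof** Given $\tau_a=t\ge1$, each entry of $\mathcal X_{t-1}$ is by (2) the maximum of a random walk with negative mean and exponential moments. So $|\widetilde{\mathcal X}_0|\le|\mathcal X_{t-1}|+|F(Y_t)|$ has an exponential tail, uniformly in $t$. If $t=0$ then $\widetilde{\mathcal X}_0=0$. By (11),
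$$|\widetilde{\mathcal X}_n-nm|\le|\widetilde{\mathcal X}_0|+2\max_{l\le n}|S_l-lm_1|,$$
and Chernoff's bound gives (a). In (b), each entry of $-S_n$ is a random walk with negative mean and exponential moments. It tends to $-\infty$, and its maximum has an exponential tail. ∎

**Before the change** Define the finite measure $\mu=\sum_{n\ge0}\mathsf P\{\tau_a>n\}\,\mathsf P_0\{\mathcal X_n\in\cdot\,\}$. The number of times $n<\tau_a$ with $U_n=1$ is at most $(\tau_a-\tau_s)_+$. Hence every feedback policy satisfies
$$\mathsf{MDE}\ge\mu(\phi).\tag{12}$$

**Lemma A.2.** *Let $x\in\mathbb R^d_+$ with $V(x)<\infty$, and let $\delta,\varepsilon>0$. There are deterministic times $l(h)=O(h)$ such that, for all large $h$,*
$$e^{-\varrho\,l(h)}\,\mathsf P_0\{\mathcal X_{l(h)}\in B(hx,\delta h)\}\ge e^{-h[V(x)+\varepsilon]}.$$
*Consequently, $\mu(B(hx,\delta h))\ge e^{-h[V(x)+o(1)]}$.*

**Proof** Let $z_1,\dots,z_d$ be the legs of a shortest tour from $x$. The definition of a tour gives $x=\max_{0\le j\le d}(z_1+\dots+z_j)$. Fix $0<\eta<\min(\delta,\varepsilon)/d$. By Lemma 2.3(a) there are $t_j\ge0$ and laws $\nu_j$ such that $z'_j=t_j\nu_j(F)$ satisfies
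$$|z_j'-z_j|\le\eta,\qquad t_j[D(\nu_j\|\pi^0)+\varrho]\le N(z_j)+\eta.$$

Let $l=\sum_j\lfloor t_jh\rfloor$. Let $\mathsf Q$ be the law under which $Y_l,Y_{l-1},\dots,Y_1$ are independent, in consecutive blocks of lengths $\lfloor t_jh\rfloor$ with marginals $\nu_j$. By (2) and the law of large numbers, in $\mathsf Q$-probability,
$$\frac{\mathcal X_l}h\to\max_{0\le j\le d}(z_1'+\dots+z_j'),\qquad \frac1h\log\frac{d\mathsf Q}{d\mathsf P_0}\to\sum_jt_jD(\nu_j\|\pi^0).$$
The first limit is within $d\eta<\delta$ of $x$. A change of measure gives
$$\mathsf P_0\{\mathcal X_l\in B(hx,\delta h)\}\ge\exp\Big(-h\sum_jt_jD(\nu_j\|\pi^0)-o(h)\Big),$$
which proves the first claim. The second follows from (A2), since $\varepsilon$ is arbitrary. ∎

The converse for arbitrary policies needs a local version of this bound.

**Lemma A.3.** *Suppose (S) holds. For each $\varepsilon>0$ there is $\delta\in(0,\min_im^i)$ such that, for all large $n$,*
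$$\mu(dx)\ge e^{-n[V(m)+\varepsilon]}\,dx\qquad\text{on }B(nm,\delta n).$$

**Proof** Under (S) the $F^i$ are linearly independent in $L_1(\pi^1)$. So $u\mapsto\pi^1(uF)$ maps the bounded functions onto $\mathbb R^d$, and (7) shows that $N$ is finite near $m$. Each $V_\sigma\le N$ is convex, so $V$ is continuous at $m$.

A spread-out measure has a convolution power that dominates a positive multiple of Lebesgue measure on some ball. This holds because the convolution of two bounded integrable densities is continuous. Since $\pi^1\ll\pi^0$, the law of $F$ under $\pi^0$ is spread out. So is its restriction $\nu$ to $B(0,R)$ for large $R$. Thus $\nu^{*q}(dz)\ge c\,dz$ on $B(a,r)$, for some $q\ge1$, $a\in\mathbb R^d$ and $c,r>0$.

It follows that there is $c_1>0$ such that, for all $j\ge1$,
$$\nu^{*qj}(dz)\ge c_1^j\,dz\qquad\text{on }B(ja,jr/2).\tag{13}$$
To see this, take $z=j(a+u)$ with $|u|\le r/2$. In the convolution integral, restrict the $i$th partial sum to $B(i(a+u),r/4)$ for $1\le i<j$. All $j$ increments then lie in $B(a,r)$, so the density is at least $c^j(r/2)^{d(j-1)}$.

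For small $\eta>0$ put $x=m-\eta a$, $\delta=\eta r/8$ and $j=\lfloor\eta n\rfloor$. Apply Lemma A.2 with $h=n$ and with $\eta$ in place of $\varepsilon$, to bring the bank into $B(nx,\delta n)$ at time $l$. If $\eta$ is small, then $qj$ further steps of size at most $R$ cause no reflection. For $x'\in B(nx,\delta n)$, $w\in B(nm,\delta n)$ and large $n$,
$$|w-x'-ja|\le2\delta n+|a|\le jr/2 .$$
By (13) and (A2), the term of $\mu$ at time $l+qj$ therefore dominates
$$\exp\big(-n\big[V(x)+\eta(1+q\varrho+|\log c_1|)+o(1)\big]\big)\,dw$$
on $B(nm,\delta n)$. Continuity of $V$ at $m$ gives the result for small $\eta$. ∎

### A.2 Proof of Proposition 2.1

We have $V(m)>0$ because $m\ne0$ and $N\ge c|\cdot|$. The other two inequalities are (7) with $u=0$. Write $h=\log\kappa$.

**Part (a)** For each $\sigma$ choose a countable dense set of $\sigma$-chains. Let $g_1,g_2,\dots$ list the functions of Lemma 2.2(b) built from these chains and rational $\lambda$, with constants $C_1,C_2,\dots$. Lemma 2.2(a) gives $\sup_rg_r=V$ on $\mathbb R^d_+$. Define
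$$A_\kappa=\bigcup_{r\ge1}\{x:g_r(x)\ge H_r\},\qquad H_r=h+\log(2^rC_r).$$
This set does not involve $\pi^1$, and $\kappa\,\mathsf{MDE}\le\sum_r2^{-r}=1$. If $g_r(m)>\varepsilon>0$, then Lemma A.1(a) gives
$$\mathsf{MDD}\le\sum_{n\ge0}\mathsf P\{g_r(\widetilde{\mathcal X}_n)<H_r\}\le\frac{h}{g_r(m)-\varepsilon}+O(1).$$
Since $r$ and $\varepsilon$ are arbitrary, (a) follows. The same bounds apply to the single fusion rule $g_r(\mathcal X_n)\ge H_r$, which proves the last assertion of (b).

**Part (b)** Let $\ell$ bound the Lipschitz constants, and fix $0<b_0<b<b_1<1/V(m)$.

If $H\le bh$, the rule stops at every state in $B(b_1hm,(b_1-b)h/\ell)$. By (12) and Lemma A.2,
$$\kappa\,\mathsf{MDE}\ge\exp\big(h[1-b_1V(m)-o(1)]\big),$$
which grows faster than $h$.

If $H>bh$, we use the bound
$$\max_{n\le\tau_a+b_0h}g(\mathcal X_n)\le b_0h+\ell\max_{n\le\tau_a}|\mathcal X_n|+\ell\max_{n\le b_0h}|\widetilde{\mathcal X}_n-nm|.$$
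The right side is $b_0h+o(h)$ a.s., by Lemma A.1(a). Hence $\mathsf{MDD}\ge[1-o(1)]\,b_0h$. Letting $b_0\uparrow1/V(m)$ gives (5).

**Part (c)** Suppose that $J\le b_0h$ along a sequence $\kappa\to\infty$, where $0<b_0<b<1/V(m)$. Then $\mathsf P\{\tau_s<\tau_a\}$ and $\mu(\phi_\kappa)$ are both at most $\mathsf{MDE}\le b_0he^{-h}$. Choose $\varepsilon>0$ with $b[V(m)+\varepsilon]<1$. Take $\delta$ from Lemma A.3, and put $B_n=B(nm,\delta n)$.

Fix integers $n_0<n_1$, with $n_1$ large enough for Lemma A.3. Let $\Omega_0$ be the event that $\xi_n=\xi_{n_0}$ for all $n\ge n_0$, and that $\widetilde{\mathcal X}_n\in B_n$ for all $n\ge n_1$. Markov's inequality gives $\mathsf P\{\tau_s-\tau_a\le bh\}\ge1-b_0/b$. A union bound then gives
$$1-\frac{b_0}b\le\mathsf P\{\tau_s<\tau_a\}+\mathsf P(\Omega_0^c)+\sum_{n<n_1}\mathsf E[\phi_\kappa(\widetilde{\mathcal X}_n)]+\sum_{n_1\le n\le bh}\mathsf E[\phi_\kappa(\widetilde{\mathcal X}_n)\mathbf 1_{\Omega_0}].\tag{14}$$

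For fixed $n$, the law of $\widetilde{\mathcal X}_n$ is absolutely continuous with respect to $\mu$. This holds because $\pi^1\ll\pi^0$ and every weight in the definition of $\mu$ is positive. Since $0\le\phi_\kappa\le1$ and $\mu(\phi_\kappa)\to0$, the first sum in (14) tends to zero.

On $\Omega_0$ we have $\widetilde{\mathcal X}_n=\widetilde{\mathcal X}_{n_0}+S_n-S_{n_0}\in B_n$ for $n\ge n_1$. So the $n$th term of the second sum is at most
$$\mathsf E\big[(\phi_\kappa\mathbf 1_{B_n})(\widetilde{\mathcal X}_{n_0}+S_n-S_{n_0})\big],$$
in which $S_n-S_{n_0}$ is independent of $\widetilde{\mathcal X}_{n_0}$.

By (S), the law of some $S_q$ is a mixture that gives positive weight to the uniform law on a ball. Split $S_n-S_{n_0}$ into blocks of length $q$, and distinguish whether some block uses the uniform component. Its law is then the sum of a measure with density at most $C$ and a measure of mass at most $Ce^{-c(n-n_0)}$, for constants $C,c>0$. By Lemma A.3, the $n$th term is at most
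$$C\int_{B_n}\phi_\kappa(x)\,dx+Ce^{-c(n-n_0)}\le Ce^{bh[V(m)+\varepsilon]}\,b_0he^{-h}+Ce^{-c(n-n_0)}.$$
The first term on the right, summed over $n\le bh$, tends to zero. Letting $\kappa\to\infty$ in (14) gives
$$1-\frac{b_0}b\le\mathsf P(\Omega_0^c)+C\sum_{n\ge n_1}e^{-c(n-n_0)}.$$
By Lemma A.1, the right side vanishes as $n_1\to\infty$ and then $n_0\to\infty$. This contradiction proves (5). ∎

### A.3 Proof of Lemma 3.2(b)

**Eagerness** By part (a), the rule stops no earlier than $\tau=\min\{n:\mathcal X_n(\upsilon\cdot F)\ge H\}$. By (2) we have $\tau=\min_{l\ge0}(l+\tau^{(l)})$, where $\tau^{(l)}$ is the first $n$ with $\sum_{j=1}^n\upsilon\cdot F(Y_{l+j})\ge H$.

Since $\upsilon\in K$, the process $\exp(\sum_{j=1}^n\upsilon\cdot F(Y_{l+j})-\varrho n)$ is a nonnegative $\mathsf P_0$-supermartingale. Optional stopping gives $\mathsf E_0[e^{-\varrho\tau^{(l)}}]\le e^{-H}$, and summing over $l$ gives $\mathsf E_0[e^{-\varrho\tau}]\le e^{-H}/(1-e^{-\varrho})$. With $C_0$ the supremum in (A2′),
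$$\mathsf{MDE}\le\sum_{n\ge0}\mathsf P_0\{\tau\le n\}\,\mathsf P\{\tau_a>n\}\le\frac{C_0\,\mathsf E_0[e^{-\varrho\tau}]}{1-e^{-\varrho}}\le\frac{C_0\,e^{-H}}{(1-e^{-\varrho})^2}.$$

**Delay** By (11) we have $\upsilon\cdot\widetilde{\mathcal X}_n\ge\upsilon\cdot S_n-Z$, where $Z=\|\upsilon\|_1\sup_n|\xi_n|$. This variable has an exponential tail by Lemma A.1(b). With $t(s)=\min\{n:\upsilon\cdot S_n>s\}$,
$$(\tau_s-\tau_a)_+\le t(H+Z)\le t(H)+\sum_{j\ge0}\big[t(H+j+1)-t(H+j)\big]\mathbf 1\{Z>j\}.$$
By the strong Markov property, each bracket is stochastically dominated by $t(1)$. By the Cauchy–Schwarz inequality, the mean of the sum is at most $\mathsf E[t(1)^2]^{1/2}\sum_j\mathsf P\{Z>j\}^{1/2}$. Chernoff's bound shows that this is finite, uniformly over the stated compact sets of $\upsilon$.

Finally, Lorden's inequality [10] bounds the mean overshoot of the walk $\upsilon\cdot S_n$ over any nonnegative level by $\pi^1((\upsilon\cdot F)_+^2)/(\upsilon\cdot m)$. Wald's identity then gives
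$$\mathsf E[t(H)]\le\frac H{\upsilon\cdot m}+\frac{\pi^1\big((\upsilon\cdot F)_+^2\big)}{(\upsilon\cdot m)^2},$$
which completes the proof. ∎
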